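# Ask Me Again and It Will Cost You: The Price of Adaptive Questions in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many labeling interfaces choose the next question in light of the worker's earlier answers. Shah and Zhou (2016) studied one of them, two-stage binary self-correction. They found that exact incentives are impossible, while incentives with any positive margin $\xi$ are possible. We determine what happens for every finite multiple-choice interface, with any number of labels and stages, and with workers who keep learning between stages. The answer depends on a single number, the *depth* $d$ of the interface, which can be computed by linear programming. Exact incentives exist if and only if $d=1$. Incentives exist for every margin if and only if $d$ is finite, and the smallest budget is then $\Theta(\xi^{-d})$. No nonlinear payment across many items improves this order. Self-correction with $k$ stages has depth $k$, so its cost is exponential in $k$, and we give a mechanism for it that is asymptotically optimal, including the constant.

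## 1. Introduction

Labels for machine learning are often collected in several steps. A worker answers, sees the output of a model or of another worker, and is asked whether she wants to change her mind. Such follow-up questions catch mistakes. They also create a strategic problem, because each answer now selects the questions, and hence the rewards, that come later.

Here is an example. A designer gives a worker four chances to revise a label. The worker should adopt a reference answer exactly when she is at least 75% sure of it. The designer does not care what happens within one percentage point of a threshold, but elsewhere wants a wrong choice to cost the worker at least one cent. Without revisions, a budget of 50 cents suffices. We will see that with revisions every mechanism needs more than 4,300 dollars. Yet a fixed questionnaire that collects more information needs only 4.50 dollars.

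Shah and Zhou (2016) introduced the version of this problem with two labels and one revision. They proved that no mechanism is exactly incentive compatible when the copying threshold exceeds one half, and that any positive margin removes the obstruction. They left more complex tasks open. We ask which interfaces admit such a remedy, and what the remedy costs.

**Contributions of the paper.** We define the depth $d$ of an interface. It is the number of passes needed to reconstruct the worker's answers from her choices among bets, when the bets offered in one pass may depend only on the references and on earlier passes. Our main result is the following classification (Theorems 1–3).

| Depth | Exact incentives | Incentives for every margin | Smallest budget as $\xi\to0$ |
|---|---|---|---|
| $d=1$ | yes | yes | $\Theta(\xi^{-1})$ |
| $1<d<\infty$ | no | yes | $\Theta(\xi^{-d})$ |
| $d=\infty$ | no | no | infinite |

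The lower bound holds even if the designer may link arbitrarily many items and knows every true label (Theorem 4). For repeated self-correction we find the smallest budget up to a factor $1+O(\xi)$, for any number of labels (Theorem 5).

**Related literature.** A single multiple-choice question can be exactly incentivized if and only if its answers form a power diagram (Lambert & Shoham, 2009). Linear programming detects this condition (Borgwardt & Frongillo, 2019). This is the one-stage case of the first row of the table.

Chambers and Lambert (2021) elicit evolving beliefs by also asking the expert what she expects to learn. Li and Libgober (2023) study dynamic incentives to acquire information. In our problem the interface is given and has finitely many answers. Pęski and Stewart (2025) study when a numerical follow-up question can be incentivized without distorting a preceding choice, for a subject whose belief does not change. Like Shah and Zhou, they derive restrictions from beliefs at which the subject is indifferent. Our lower bound starts from a quantitative version of that idea.

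Our upper bound combines familiar ideas. Echenique and Prasad (2019) use geometrically decreasing payment probabilities in adaptive price lists. Conditional elicitability (Emmer et al., 2015) and lexicographic scores (Fissler & Hoga, 2024) evaluate one statistic after another. For a single stage, finite depth is essentially the *recursive regularity* of Jaume and Rote (2016), and our greedy construction extends their finest regular coarsening to several stages.

The main new step is the converse. Every mechanism must contain such a hierarchy, and each level must cost a factor of order $1/\xi$. To our knowledge this is new even for one stage. The proof iterates the error bound of Hoffman (1952), in the spirit of Sturm's (2000) bounds for linear matrix inequalities.

## 2. Problem formulation

### 2.1. The task interface

An item has a true label $\theta$ in a finite set $\mathcal L$ with at least two elements. Let $\Delta$ be the simplex of distributions on $\mathcal L$, with the total variation distance. Interiors are taken in the affine hull of $\Delta$. For $y\in\mathbb R^{\mathcal L}$, we write $\|y\|$ for the maximum norm and $\langle y,p\rangle$ for the expectation of $y$ under $p$.

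A *question* is a finite family of full-dimensional convex polytopes that cover $\Delta$ and have disjoint interiors. We call them *cells*. There is one cell for each answer, and it contains the beliefs at which that answer should be given. A question with one cell amounts to asking nothing.

An *interface* has $k$ stages. Stage $t$ runs as follows.

- A reference $r_t$ from a finite set $R_t$ is displayed. A one-element set $R_t$ means that there is no reference.
- The *history* $h=(r_1,a_1,\dots,r_{t-1},a_{t-1},r_t)$ determines a question with cells $C_{h,a}$, and the worker chooses an answer $a_t$.

We assume that some question has more than one answer. The complete list $\tau=(r_1,a_1,\dots,r_k,a_k)$ is the *transcript*. A *mechanism* with budget $\mu$ assigns a vector $f(\tau)\in[0,\mu]^{\mathcal L}$ to each transcript, and pays $f(\tau)(\theta)$. Thus the item is a gold standard item. Section 4.4 treats many items.

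### 2.2. Beliefs of the worker

A *worker* is a finitely supported joint law of the label, the references, and private signals $z_1,\dots,z_k$. She sees $r_t$ and $z_t$ before answering in stage $t$. The signals represent what she notices on looking again. Her belief $p_t\in\Delta$ is the conditional law of $\theta$ given what she has seen.

Her answers do not affect the joint law, which is unknown to the designer. She knows the interface and maximizes her expected payment. The *value* of an answer is her conditional expected payment if she gives it and then continues optimally.

### 2.3. Requirements

The following conditions must hold for every worker, every history $h$, and every sequence of observations that has positive probability and agrees with the references in $h$.

- A mechanism is *exactly incentive compatible* if answer $a$ has strictly the largest value whenever the belief lies in the interior of $C_{h,a}$.
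- A belief is *$\xi$-safe* for $a$ if its distance from every other cell of the question is at least $\xi$. A mechanism is *$\xi$-incentive compatible* if, at such beliefs, the value of $a$ exceeds that of every other answer by at least $1$.

The number $1$ fixes the unit of money as the smallest amount that the worker cares about. Let $\mu^*(\xi)$ be the infimum of the budgets of $\xi$-incentive-compatible mechanisms, with $\mu^*(\xi)=\infty$ if there are none.

## 3. Fixed questions: An easy mechanism

A *bet* is a vector in $\mathbb R^{\mathcal L}$, and a *menu* is a finite set of bets. A menu divides $\Delta$ into regions according to which bet is best. The full-dimensional regions form a question, called a *power diagram*.

**Proposition 1.** *Suppose that every question is a power diagram and that its cells depend on the history only through the references. Then paying the sum of the bets corresponding to the worker's answers, plus a constant, is exactly incentive compatible.*

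## 4. Adaptive questions: Depth sets the price

### 4.1. Impossibility of exact incentives

Proposition 1 already covers every interface that admits exact incentives.

**Theorem 1.** *An exactly incentive-compatible mechanism exists if and only if every question is a power diagram whose cells depend on the history only through the references.*

Any dependence of a question on the worker's own earlier answers therefore requires a margin.

### 4.2. Depth, and a mechanism for every margin

Attach bets $y_1(h,a),y_2(h,a),\dots$ to each pair of a history and an answer. We call $y_j$ the $j$th *pass*. Consider a pair $(h,a)$ in stage $t$, with initial segments $(h_s,a_s)$ for $s\le t$. Its *$j$-record* consists of the references $r_1,\dots,r_t$ and the bets $y_i(h_s,a_s)$ for $i\le j$ and $s\le t$. In particular, the $0$-record consists of the references alone.

**Definition 1 (Depth).** Passes $y_1,\dots,y_m$ form a *schedule* if, for each $j\le m$ and all pairs $(h,a),(h',a')$ of the same stage with the same $(j-1)$-record,
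$$\langle y_j(h,a)-y_j(h',a'),\,p\rangle\ge0\qquad\text{for all }p\in C_{h,a}.\tag{1}$$
The schedule is *complete* if any two answers at the same history receive different bets in some pass. The *depth* $d$ is the least number of passes in a complete schedule, or $\infty$ if there is none.

In words, each $(j-1)$-record has a menu, and a truthful answer identifies the worker's favorite bet on that menu. One pass handles all stages at once.

Depth is not the number of stages, as the following examples show. They are verified in Appendix B.10.

1. In each of $k\ge2$ stages, ask for the most likely label. From stage 2 on, also ask whether the label named in the previous stage has probability at least $1/4$. The depth is $2$.
2. With labels $1,\dots,n$ and one stage, ask for the first label that has probability at least $1/n$. The depth is $n-1$.
3. With three labels, indexed modulo 3, and one stage, ask for a label $i$ with $p(i)\ge0.4\ge p(i+1)$. The answer is "unsure" if all probabilities are at most $0.4$. The depth is infinite.

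Suppose that $d$ is finite. Fix a complete schedule with $d$ passes, rescaled and shifted so that all bets lie in $[0,1]^{\mathcal L}$. For distinct answers $a,b$ at $h$, let $j$ be the first pass in which their bets differ, and consider
$$\max_{q\in C_{h,b}}\langle y_j(h,b)-y_j(h,a),\,q\rangle .$$
Let $\gamma$ be the smallest of these numbers. Lemma 1(a) in the appendix shows that $\gamma\in(0,1]$.

> **Algorithm 1: The layered mechanism**
>
> - Set $\Lambda=4k/(\gamma\xi)$.
> - Pay $\displaystyle\frac1{2k}\sum_{j=1}^d\Lambda^{d-j+1}\sum_{t=1}^k y_j(h_t,a_t)(\theta)$.

**Theorem 2.** *If $d<\infty$, then for every $\xi\in(0,1)$ Algorithm 1 is $\xi$-incentive compatible, with budget at most $(4k/(\gamma\xi))^d$.*

### 4.3. No cheaper mechanism

A general mechanism need not add over stages, and it may induce any behavior inside the margins. Our main theorem says that this freedom saves at most a constant factor.

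**Theorem 3.** *For every interface there are $c,\xi_0>0$ such that, for all $0<\xi\le\xi_0$,*
$$\mu^*(\xi)\ge c\,\xi^{-d}\quad\text{if }d<\infty,\qquad\qquad \mu^*(\xi)=\infty\quad\text{if }d=\infty .$$
*Moreover, the depth is attained by the greedy schedule, in which each pass separates every two pairs with the same record that it can.*

Condition (1) need only be checked at the vertices of the cells. Each greedy pass can therefore be found by linear programming.

### 4.4. No bulk discount

Linking many decisions can overcome incentive constraints (Jackson & Sonnenschein, 2007). One might hope to escape Theorem 3 by multiplying scores across items, or by testing the worker's calibration. We now allow all such mechanisms and ask much less of them.

A *batch mechanism* is any function $F$ of the transcripts and true labels of $N$ items, with values in $[0,\mu]$. Consider a single-item worker whose beliefs are always $\xi$-safe for some answer of every question. Consider also a strategy that departs from truthful answering with probability at least $\varepsilon$. Let the $N$ items be independent copies of this worker's item. We say that $F$ *deters $\varepsilon$-cheating* if, in every such situation, using the strategy on each item earns at least $\varepsilon$ less in expectation than answering truthfully.

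Averaging Algorithm 1 over randomly chosen gold standard items deters $\varepsilon$-cheating for every $\varepsilon$. Indeed, the first departure on an item reduces its expected score by at least $1$.

**Theorem 4.** *For every interface there are $c,\xi_0,\varepsilon_0>0$ with the following property. Let $N\ge1$, $0<\xi\le\xi_0$ and $0<\varepsilon\le\varepsilon_0$. If a batch mechanism with budget $\mu$ deters $\varepsilon$-cheating, then $d<\infty$ and $\mu\ge c\,\xi^{-d}$.*

## 5. Self-correction, repeated

Fix $T\in[\frac12,1)$. In the *$k$-stage self-correction interface*, the worker first names the most likely label. In each later stage she sees a reference label $r_t$. If it matches her current label, nothing is asked. Otherwise she should copy it if $p_t(r_t)>T$, and retain her label if $p_t(r_t)<T$. Two labels and $k=2$ give the interface of Shah and Zhou. Write
$$\beta=\frac{T(1-T)}{2\xi}.$$

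> **Algorithm 2: A mechanism for repeated self-correction**
>
> - Award $(1+\beta)^{k-1}/(2\xi)$ if the first answer is correct.
> - At a mismatch in stage $t$, award $\frac1\xi(1+\beta)^{k-t}\left(\frac12T(1-T)-\ell\right)$. Here $\ell=T$ if the worker copies a wrong reference, $\ell=1-T$ if she rejects a correct one, and $\ell=0$ otherwise.
> - Add a constant so that the smallest possible total is zero.

The positive term in the second step is a bonus for having disagreed with the reference. It offsets the losses to which the follow-up question exposes the worker.

**Theorem 5.** *For any number of labels, $k\ge2$ and $0<\xi<1-T$, Algorithm 2 is $\xi$-incentive compatible, and*
$$(1-2\xi)^2\,\frac{\beta}{2\xi}\Big(\beta+\frac{1+\xi}2\Big)^{k-2}\;\le\;\mu^*(\xi)\;\le\;\Big(1+\frac{4\xi}{1-T}\Big)\frac{(\beta+1)^{k-1}}{2\xi}.$$
*The right side bounds the budget of Algorithm 2. In particular, the depth is $k$, and for fixed $k$ and $T$,*
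$$\mu^*(\xi)=(1+O(\xi))\,\frac{\big(T(1-T)\big)^{k-1}}{(2\xi)^k}.$$

The base $\beta+(1+\xi)/2$ exceeds $1$ throughout the stated range. The cost is thus exponential in $k$ for every such margin, however wide.

For $T>\frac12$ there is a cheap alternative. In each later stage, ask which label, if any, has probability above $T$. Pay $(\mathbf 1\{\theta=a\}-T)/\xi$ for naming $a$, and nothing for naming none. Pay $1/(2\xi)$ for a correct first answer. After a constant shift, this is $\xi$-incentive compatible with budget $(2k-1)/(2\xi)$, and the answers determine every copying decision. For $T=3/4$ and $\xi=0.01$, the budgets compare as follows.

| Stages | Self-correction, lower bound | Self-correction, upper bound | Fixed questions |
|---|---|---|---|
| 2 | 450 | 602 | 150 |
| 3 | 4,447 | 6,244 | 250 |
| 5 | 434,000 | 673,000 | 450 |

In the model of Shah and Zhou, the reference is the worker's only news. For $T>\frac12$, this restriction does not change the exponent.

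**Theorem 6.** *Let $T>\frac12$, $\eta=\frac13\min\{1-T,\,T-\frac12\}$ and $0<\xi\le\eta$. A self-correction mechanism that is $\xi$-incentive compatible merely for workers without private signals has budget at least $\frac1{2\xi}\big(\frac{\eta^2}{3\xi}\big)^{k-1}$.*

## 6. Discussions

Depth determines whether an interface can be incentivized and how its cost grows as the margin shrinks. Questions may react to the references without raising the exponent. Reacting to the worker's own answers can raise it, so a slightly longer fixed question may be far cheaper than a short adaptive one.

Several problems remain. The constants in Theorems 3 and 4 depend on the interface, and we have identified the leading constant only for self-correction. We have not treated real-valued answers, or groups in which a worker's answer changes the references that she later sees. Our results also concern workers who plan ahead, and how far real workers do so is an experimental question.

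## A. Discussion on modeling assumptions

- **Convex cells.** Suppose that each cell is only assumed to be the closure of its interior. Take a worker who learns $\theta$ just after answering, and whose later references are fixed. For her, the value of each answer is linear in the current belief. If mechanisms exist for every margin, no interior point of one cell can then be a convex combination of interior points of another. So the cells are convex, and separating them in pairs shows that they are polytopes.
- **Incentives at every history.** Section 2.3 imposes incentives even after untruthful answers. Theorem 4 with $N=1$ shows that the lower bound does not depend on this.
- **Maximum and expected pay.** Lemma 2 below gives a fixed worker whose truthful play reaches every transcript and label with positive probability. Payments are nonnegative, so her expected pay is also at least a constant times $\xi^{-d}$.
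- **Effort.** We do not model a cost of thinking. The lower bounds hold even though information is free.

## B. Proofs

### B.1. Proof of Proposition 1: Fixed questions are easy

Use one menu for each sequence of references. An answer then has no effect on later menus. In the interior of a cell, the corresponding bet is strictly best. ∎

### B.2. Basic properties of schedules

**Lemma 1.** *Every schedule has the following properties.*

*(a) If equality holds in (1) at an interior point of $C_{h,a}$, then the two bets are equal. In particular, two pairs with the same $(j-1)$-record have the same $j$th bet if the interiors of their cells meet.*

*(b) Let $h,h'$ be stage-$t$ histories with the same references, and with the same bets in passes $1,\dots,j$ at all earlier stages. If the interiors of $C_{h,a}$ and $C_{h',a'}$ meet, then $(h,a)$ and $(h',a')$ have the same $j$-record.*

*(c) For fixed $h$, the union of the cells $C_{h,a}$ with a given $j$-record is a convex polytope.*

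*Proof.* (a) An affine function with a local minimum of zero vanishes identically, so the difference of the bets has expectation zero on all of $\Delta$. For the second statement, apply (1) in both directions at a common interior point.

(b) Apply (a) successively to passes $1,\dots,j$.

(c) We use induction on $j$, starting from $\Delta$. Let $P$ be the polytope for the given $(j-1)$-record, and let $y$ be the given $j$th bet. Let $P'\subseteq P$ be the polytope on which $y$ is best among the $j$th bets of the cells making up $P$. By (1), $P'$ contains those cells whose bet is $y$, so it is full-dimensional. By (a), it contains no interior point of the other cells. Points interior to cells are dense in $P'$, so $P'$ is the required union. ∎

### B.3. A contraction lemma

This subsection contains the core of the lower bounds.

**The greedy schedule.** Given passes $1,\dots,j-1$, call an assignment of bets *valid* if it satisfies (1) as a $j$th pass. It *separates* two pairs with the same $(j-1)$-record if it gives them different bets. By Lemma 1(a), this means that (1) is strict at interior points. Hence the sum of two valid assignments is valid, and it separates whatever either of them separates.

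Some valid assignment therefore separates everything that any valid assignment separates. Choose it as $y_j$, and continue indefinitely. All records in this subsection refer to this schedule.

**Chambers and paths.** The hyperplanes spanned by the facets of all cells of all questions cut $\Delta$ into finitely many open convex *chambers*. A chamber determines an answer to every question. A belief is *$\xi$-clear* in a chamber if it lies in that chamber and has distance at least $\xi$ from all other chambers. Such a belief is $\xi$-safe in every question.

A *path* $w=(r_1,x_1,\dots,r_k,x_k)$ lists a reference and a chamber for each stage. It determines a transcript $\tau(w)$, and every transcript arises in this way. We write $f(w)$ for $f(\tau(w))$, and we speak of the records of paths and of their initial segments. To single out stage $t$ we write $w=(u,x,v)$. Here the *prefix* $u$ ends with $r_t$, the chamber $x$ is $x_t$, and $v$ is the *continuation*.

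Induction on the stage, using Lemma 1(b), gives two facts.

- **(F1)** If $(u,x)$ and $(u,x')$ have the same $j$-record, so do $(u,x,v)$ and $(u,x',v)$.
- **(F2)** Suppose that two paths, or two initial segments, have the same $j$-record. Then any hybrid that takes each stage's chamber from one or the other also has that record.

**Tests.** A *$\xi$-test* consists of a stage-$t$ prefix $u$, chambers $x,x'$ that give different answers after $u$, and a law $\nu$ of $(v,\theta)$. We require that:

- the law of $\theta$ is $\xi$-clear in $x$;
- for each $s>t$, the law of $\theta$ given $(r_{t+1},x_{t+1},\dots,r_s,x_s)$ is almost surely $\xi$-clear in $x_s$.

For any function $f$ from transcripts to $\mathbb R^{\mathcal L}$, the *gain* of $f$ in the test is
$$\mathbb E_\nu\big[f(u,x,v)(\theta)-f(u,x',v)(\theta)\big].$$

A test describes a worker who is certain of the references in $u$, learns nothing through stage $t$, and then receives the chambers in $v$ as signals. Under a $\xi$-incentive-compatible mechanism, backward induction shows that truthful continuation is optimal for her after either answer. Such a mechanism therefore has gain at least $1$ in every $\xi$-test. Likewise, an exactly incentive-compatible mechanism has positive gain in every test.

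Call a law of $(v,\theta)$ *calibrated* if it has full support and, for each $s>t$, the law of $\theta$ given $(r_{t+1},x_{t+1},\dots,r_s,x_s)$ lies in $x_s$. We allow $t=0$, in which case $v$ is a whole path.

**Lemma 2.** *The calibrated laws form an open subset of the laws of $(v,\theta)$. Every interior point of $\Delta$ is the $\theta$-marginal of a calibrated law.*

*Proof.* The definition consists of finitely many open conditions.

For existence, let $q$ be an interior point. Draw a random point from a Dirichlet law with mean $q$. Every chamber $x$ has positive probability. The conditional mean $q_x$ lies in $x$, because $x$ is open and convex. Thus $q$ is a convex combination of the points $q_x$ with positive weights.

Start at the desired marginal and perform this random split once in each remaining stage. Draw the references uniformly and independently, and draw $\theta$ from the last point. The points form a martingale, so the conditional law of $\theta$ at each stage is the current point. ∎

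Define
$$\omega_j=\max\big\{\|f(w)-f(w')\|:\ w,w'\text{ have the same }j\text{-record}\big\}.$$

**Lemma 3 (Contraction).** *For each $j\ge1$ there are $K,\xi_0>0$ such that the following hold for all $0<\xi\le\xi_0$ and all $f$.*

*(i) If $f$ has nonnegative gain in every $\xi$-test, then $\omega_j\le K\xi\,\omega_{j-1}$.*

*(ii) If $f$ has gain at least $1$ in every $\xi$-test and the first $j-1$ passes are not complete, then $1\le K\xi\,\omega_{j-1}$.*

*Proof.* Put $\omega=\omega_{j-1}$. Call two initial segments *equivalent* if they have the same references and the same bets in passes $1,\dots,j-1$. Write $y\approx y'$ if $\|y-y'\|=O(\xi\omega)$. All implied constants, and all smallness conditions on $\xi$, come from finitely many choices that depend on neither $f$ nor $\xi$.

*Step 1: The future barely matters.* Let $(u,x)$ and $(u,x')$ be equivalent, and put $D(v)=f(u,x,v)-f(u,x',v)$. By (F1), $\|D(v)\|\le\omega$. We claim that
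$$D(v)\approx D(v')\qquad\text{for all continuations }v,v'.\tag{2}$$

By Lemma 1(c), the chambers $x''$ with $(u,x'')$ equivalent to $(u,x)$ fill a convex polytope. Any two of them are joined by a chain of such chambers in which neighbors share a facet. We may therefore assume that $x$ and $x'$ share a facet. We may also assume that they give different answers after $u$, since otherwise $D=0$.

Choose $p$ in the relative interior of the shared facet. It lies on only one of the hyperplanes, and it is interior to $\Delta$. Choose a vector $e$ with coordinate sum zero such that, for all small $\xi$, the beliefs $p+\xi e$ and $p-\xi e$ are $\xi$-clear in $x$ and $x'$ respectively. Let $\nu$ be a calibrated law with marginal $p$, and set
$$\nu^\pm(v,\theta)=\nu(v,\theta)\,\frac{p(\theta)\pm\xi e(\theta)}{p(\theta)}.$$

These laws have marginals $p\pm\xi e$ and tend to $\nu$ as $\xi\to0$. So $(u,x,x',\nu^+)$ and $(u,x',x,\nu^-)$ are $\xi$-tests for small $\xi$. Writing $\mathbb ED$ for the expectation of $D(v)(\theta)$, we obtain
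$$\mathbb E_{\nu^+}D\ge0\ge\mathbb E_{\nu^-}D,\qquad\quad|\mathbb E_{\nu^\pm}D-\mathbb E_\nu D|\le\xi\omega\|e\|_1.\tag{3}$$
Hence $|\mathbb E_\nu D|\le\xi\omega\|e\|_1$.

Now fix $v,v',\theta$, and modify $\nu$ by moving a mass $\eta>0$ from $(v',\theta)$ to $(v,\theta)$. The marginal is unchanged. By Lemma 2, the modified law is calibrated for a small $\eta$ that does not depend on $\xi$. The same bound applies to it. Subtracting the two expectations gives
$$\eta\,|D(v)(\theta)-D(v')(\theta)|\le2\xi\omega\|e\|_1,$$
which proves (2).

This calculation also proves (ii). If the first $j-1$ passes are not complete, the chain argument gives equivalent $(u,x)$ and $(u,x')$ whose chambers share a facet and give different answers. Then $\mathbb E_{\nu^+}D\ge1$ and $\mathbb E_{\nu^-}D\le-1$, so (3) yields $1\le\xi\omega\|e\|_1$.

*Step 2: The past barely matters.* Let $u,u'$ be equivalent stage-$t$ prefixes. We claim that, for all $x,x',v$,
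$$f(u,x,v)-f(u,x',v)\approx f(u',x,v)-f(u',x',v).\tag{4}$$
By (F2), it suffices to treat prefixes that differ in one chamber, at a stage $s<t$. Apply (2) at stage $s$, to the two continuations that pass through $x$ and $x'$ at stage $t$. This gives
$$f(u,x,v)-f(u',x,v)\approx f(u,x',v)-f(u',x',v),$$
which rearranges to (4).

*Step 3: The payments nearly form a valid pass.* Fix a $(j-1)$-record $\sigma$ of stage $t$. By (F2), the segments $(u,x)$ with this record form a product set $\mathcal U\times\mathcal X$. Fix $u^*\in\mathcal U$ and a continuation $v^*$, and put $g(x)=f(u^*,x,v^*)$. By (2) and (4),
$$f(u,x,v)-f(u,x',v)\approx g(x)-g(x')\tag{5}$$
for all $u\in\mathcal U$, all $x,x'\in\mathcal X$ and all $v$.

Consider the following finite homogeneous linear system in unknown vectors $\hat g(x)$, $x\in\mathcal X$.

- **(S1)** $\hat g(x)=\hat g(x')$ whenever $x$ and $x'$ give the same answer after some $u\in\mathcal U$.
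- **(S2)** $\langle\hat g(x)-\hat g(x'),q\rangle\ge0$ for all $x,x'\in\mathcal X$ and every vertex $q$ of the closure of $x$.

By (5), $g$ satisfies (S1) up to $O(\xi\omega)$.

For (S2), move $q$ a distance $O(\xi)$ toward a fixed point of $x$, reaching a belief $p$ that is $\xi$-clear in $x$. Let $v$ be a continuation all of whose chambers equal $x$. Then
$$\langle f(u^*,x,v)-f(u^*,x',v),\,p\rangle\ge0 .$$
Indeed, the left side is zero if $x$ and $x'$ give the same answer, and otherwise it is the gain in a test with constant belief $p$. The vector in this inequality has norm at most $\omega$, so replacing $p$ by $q$ changes the left side by $O(\xi\omega)$. By (5), $g$ satisfies (S2) up to $O(\xi\omega)$.

We now use Hoffman's (1952) bound in the following form. For every matrix $A$ there is a constant $H$ such that every vector $g$ lies within distance $H\max_i\max\{0,-(Ag)_i\}$ of the cone $\{\hat g:A\hat g\ge0\}$. Our system depends on neither $f$ nor $\xi$. It therefore has an exact solution with $\hat g(x)\approx g(x)$ for all $x\in\mathcal X$.

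*Step 4: Comparison with the greedy pass.* For a pair $(h,a)$ with record $\sigma$, put $y(h,a)=\hat g(x)$, where $x$ is any chamber in $C_{h,a}$. This is well defined by (S1). Put $y=0$ on all other pairs. By (S2), $y$ is valid, so it separates nothing that the greedy pass $y_j$ fails to separate.

Suppose now that $(u,x),(u,x')\in\mathcal U\times\mathcal X$ have the same $j$-record. Then $\hat g(x)=\hat g(x')$, and (5) gives $f(u,x,v)\approx f(u,x',v)$ for all $v$. This holds for every stage and every $\sigma$. By (F2), two paths with the same $j$-record are joined by at most $k$ such changes of one chamber. Hence $\omega_j=O(\xi\omega)$, which is (i). ∎

### B.4. Proof of Theorem 1: Exact incentives

Proposition 1 gives sufficiency. Conversely, let $f$ be exactly incentive compatible. Lemma 3(i) gives $\omega_1\le K\xi\omega_0$ for all small $\xi$, so $\omega_1=0$.

Suppose that the first greedy pass is not complete. Then some $(u,x)$ and $(u,x')$ give different answers but have the same $1$-record. By (F1), a test with a constant belief in $x$ has gain zero, a contradiction.

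So the first pass is complete. Form a menu from the bets $y_1(h,a)$ of all pairs with a given sequence of references. By (1), each cell lies in the region where its bet is best. The cells at any one history have distinct bets and cover $\Delta$. They are therefore exactly the full-dimensional regions of this menu. ∎

### B.5. Proof of Theorem 2: The layered mechanism works

Since $\Lambda\ge4$, the payments lie in $[0,\Lambda^d]$.

Let the belief $p$ be $\xi$-safe for $a$ at $h$, and let $b\ne a$. Let $j$ be the first pass in which their bets differ, and put $y=y_j(h,a)-y_j(h,b)$. There is a belief $q$ with $\langle y,q\rangle\le-\gamma$. For $0<\lambda<\xi$, the point $(1-\lambda)p+\lambda q$ is at distance less than $\xi$ from $p$, so it lies in $C_{h,a}$. Condition (1) gives $(1-\lambda)\langle y,p\rangle\ge\lambda\gamma$. Letting $\lambda\to\xi$, we get $\langle y,p\rangle\ge\gamma\xi$.

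Take any strategy that starts with $b$. The worker can instead answer $a$ and imitate it: at each later stage, she picks an answer whose cell has an interior point in common with the cell that the strategy would have picked. By Lemma 1(b), the two plays keep the same $(j-1)$-record. By Lemma 1(a), their $j$th bets also agree at all later stages.

The two plays thus differ only in the present $j$th bet and in passes after $j$. The advantage of $a$ is at least
$$\frac1{2k}\Big(\Lambda^{d-j+1}\gamma\xi-k\sum_{i=j+1}^d\Lambda^{d-i+1}\Big)\ge\frac{4k\Lambda^{d-j}-2k\Lambda^{d-j}}{2k}\ge1.\qquad∎$$

### B.6. Proof of Theorem 3: No cheaper mechanism

Let $J$ be the number of passes after which the greedy schedule first becomes complete, or $\infty$ if it never does. By definition, $J\ge d$. Let $\xi$ be small, and suppose that $f$ has gain at least $1$ in every $\xi$-test.

If $J<\infty$, apply Lemma 3(ii) with $j=J$ and Lemma 3(i) with $j<J$. With $K$ the largest of the constants, this gives
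$$1\le(K\xi)^J\omega_0\le2(K\xi)^J\max_\tau\|f(\tau)\|.\tag{6}$$

Suppose instead that $J=\infty$. The partitions of the finite set of paths by their $j$-records become finer as $j$ grows. So there is a $j$ for which the partitions for $j-1$ and $j$ coincide. Then $\omega_{j-1}=\omega_j\le K\xi\omega_{j-1}$, which forces $\omega_{j-1}=0$ for small $\xi$. This contradicts Lemma 3(ii), so no such $f$ exists.

Every $\xi$-incentive-compatible mechanism has gain at least $1$ in every $\xi$-test. Thus $\mu^*(\xi)\ge c\,\xi^{-J}$ if $J<\infty$, and $\mu^*(\xi)=\infty$ otherwise. Comparison with Theorem 2 shows that $J\le d$. Hence $J=d$. ∎

### B.7. Proof of Theorem 4: No bulk discount

We find a mixture of lies that barely changes what the designer observes, and then apply it repeatedly.

*A nearly invisible lie.* For a $\xi$-test $\alpha=(u,x,x',\nu)$, let $M_\alpha$ and $M'_\alpha$ be the laws of $(\tau(u,x,v),\theta)$ and $(\tau(u,x',v),\theta)$. The gain of $f$ is its inner product with $M_\alpha-M'_\alpha$. Let $\delta$ be the $\ell_1$ distance from the origin to the convex hull of these differences.

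If $\delta>0$, separation gives an $f$ with entries at most $1/\delta$ in absolute value and with gain at least $1$ in every $\xi$-test. By Section B.6, for small $\xi$,
$$\delta\le2(K\xi)^d\quad\text{if }d<\infty,\qquad\qquad\delta=0\quad\text{if }d=\infty.\tag{7}$$
Fix $\delta'>\delta$. Choose a finite convex combination $\zeta=\sum_\alpha\lambda_\alpha(M_\alpha-M'_\alpha)$ with $\|\zeta\|_1\le\delta'$, and put $\bar M=\sum_\alpha\lambda_\alpha M_\alpha$.

*A worker who can tell it.* Fix a calibrated law $\pi^0$ of $(w,\theta)$, where $w$ is a whole path. Let $M^0$ be the induced law of $(\tau,\theta)$, which has full support. For a law $M$ with $\|M-M^0\|_1\le\rho$, set
$$\tilde M=\frac{M-\varepsilon\bar M}{1-\varepsilon},\qquad\quad\tilde\pi(w,\theta)=\pi^0(w,\theta)\,\frac{\tilde M(\tau(w),\theta)}{M^0(\tau(w),\theta)}.$$
For small $\rho$ and $\varepsilon$ these are probability laws, and $\|\tilde\pi-\pi^0\|_1=O(\rho+\varepsilon)$. We also take $\rho$ smaller than every entry of $M^0$. Define a worker as follows.

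- With probability $1-\varepsilon$, draw $(w,\theta)$ from $\tilde\pi$. She sees the references and chambers of $w$, one stage at a time.
- With probability $\varepsilon\lambda_\alpha$, draw $(v,\theta)$ from the law in test $\alpha$. She sees the references and chambers of its prefix $u$, then a special signal naming $\alpha$ in the stage of the test, and then $v$, one stage at a time.

After a special signal, her beliefs are those of the test and are $\xi$-clear. For a sequence of observations without a special signal, the joint probability with each label is within $O(\rho+\varepsilon)$ of its value under $\pi^0$. Under $\pi^0$, each such sequence has positive probability, and the belief lies in the open chamber last observed.

We can therefore fix $\rho,\varepsilon_0,\xi_0>0$, depending only on $\pi^0$, such that these beliefs are also $\xi$-clear in that chamber whenever $\varepsilon\le\varepsilon_0$ and $\xi\le\xi_0$.

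Truthful play then produces the law $(1-\varepsilon)\tilde M+\varepsilon\bar M=M$. Consider the strategy that answers according to $x'$ on receiving a special signal, and is otherwise truthful. It lies with probability $\varepsilon$ and produces the law $M-\varepsilon\zeta$.

*Repeating the lie.* Let $\Phi(M)\in[0,\mu]$ be the expectation of $F$ on $N$ independent samples from $M$. Deterrence gives
$$\Phi(M)\ge\Phi(M-\varepsilon\zeta)+\varepsilon\qquad\text{whenever }\|M-M^0\|_1\le\rho .$$
Sum this inequality over $M=M^0-i\varepsilon\zeta$ for $i=0,\dots,\lfloor\rho/(\varepsilon\delta')\rfloor$. The sum telescopes and yields $\mu\ge\rho/\delta'$. Let $\delta'$ decrease to $\delta$ and apply (7). ∎

### B.8. Proof of Theorem 5: The price of self-correction

Put $L=T-\xi$ and $U=T+\xi$, so that $0<L<U<1$. At a mismatch, a belief is $\xi$-safe for copying exactly when $p(r_t)\ge U$, and for retaining exactly when $p(r_t)\le L$. In stage 1, it is $\xi$-safe for $a$ exactly when $p(a)-p(b)\ge2\xi$ for all $b\ne a$.

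**Upper bound.** Put $S_t=(1+\beta)^{k-t}/\xi$ and $E_t=(1+\beta)^{k-t+1}-1$. At a mismatch with $p(r_t)=x$, the expectation of $\ell$ is $T(1-x)$ for copying and $(1-T)x$ for retaining. The second exceeds the first by $x-T$, and the smaller of the two lies in $[0,T(1-T)]$.

Let $V_t(a)$ be the optimal expected award from stages $t,\dots,k$, given the observations through stage $t$, for a worker who enters that stage with label $a$. We show by backward induction that
$$|V_t(a)-V_t(b)|\le E_t .$$
This holds for $t=k+1$, where both sides are zero. For $a\ne b$ and $2\le t\le k$ there are two cases.

- If $r_t\notin\{a,b\}$, copying has the same value from both labels. The values of retaining differ by at most $E_{t+1}$.
- If $r_t$ equals one of the labels, the other label faces a question. Its best immediate expected award has absolute value at most $\frac12S_tT(1-T)$. So the difference is at most $\frac12S_tT(1-T)+E_{t+1}=E_t$.

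At a safe belief in stage $t\ge2$, the desired answer therefore has advantage at least $S_t\xi-E_{t+1}=1$. In stage 1 its advantage is at least $(1+\beta)^{k-1}-E_2=1$.

The award in stage $t\ge2$ lies in an interval of length $TS_t$. Also,
$$\sum_{t=2}^kTS_t\le\frac{T(1+\beta)^{k-1}}{\beta\xi}=\frac{2(1+\beta)^{k-1}}{1-T}.$$
Adding the first-stage award gives the stated budget.

**Lower bound.** Let $f$ be $\xi$-incentive compatible with budget $\mu$. We use only workers whose beliefs are supported on two labels, $A$ and $B$.

Suppose that the first answer is $A$ and all references are $B$. Relative to never copying, let copying in stage $t$ change the payment by $\varphi_t$ if $\theta=B$, and by $-\psi_t$ if $\theta=A$. Put $\varphi_{k+1}=0$.

A worker with belief $L$ in $B$ who learns nothing more must retain throughout. A worker with belief $U$ in $B$ must copy now, even if she will learn $\theta$ in the next stage. Therefore
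$$(1-L)\psi_t-L\varphi_t\ge1,\qquad\quad U\varphi_t-(1-U)\psi_t\ge1+U\varphi_{t+1}.$$
Multiply these inequalities by $1-U$ and $1-L$ respectively, and add them:
$$2\xi\varphi_t\ge2(1-T)+U(1-L)\varphi_{t+1}.$$
It follows that
$$\varphi_2\ge\frac{1-T}\xi\,\lambda^{k-2},\qquad\text{where}\quad\lambda=\frac{U(1-L)}{2\xi}=\beta+\frac{1+\xi}2=1+\frac{L(1-U)}{2\xi}.\tag{8}$$
The same bound holds for the quantity $\varphi_2'$ obtained by exchanging $A$ and $B$.

It remains to account for stage 1. Consider the expected advantage of first answering $B$ rather than $A$, if the worker never copies afterwards. Call it $X$ when all references are $B$ and $\Pr(\theta=B)=L$. Call it $Y$ when all references are $A$ and $\Pr(\theta=A)=L$.

Take a worker who learns in stage 2 which of three cases has occurred.

- With probability $\frac12-\xi$, all references are $B$, the label is $B$ with probability $L$, and she is told the label.
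- With probability $\frac12-\xi$, all references are $A$, the label is $A$ with probability $L$, and she learns nothing more.
- With probability $2\xi$, the label and all references are $B$.

Her initial belief in $B$ is $\frac12+\xi$. Under optimal continuation, the advantage of answering $B$ is $X-L\varphi_2$ in the first case, $Y$ in the second, and at most $\mu$ in the third. Hence
$$(\tfrac12-\xi)(X+Y-L\varphi_2)+2\xi\mu\ge1.$$
The worker obtained by exchanging $A$ and $B$ gives
$$(\tfrac12-\xi)(-X-Y-L\varphi_2')+2\xi\mu\ge1.$$
Adding the two inequalities yields $4\xi\mu\ge(\frac12-\xi)L(\varphi_2+\varphi'_2)$. Now apply (8) and $L\ge T(1-2\xi)$ to obtain the lower bound.

The two bounds have ratio $1+O(\xi)$. Theorems 2 and 3 then identify the depth as $k$. ∎

### B.9. Proof of Theorem 6: References are enough

Keep the notation $L,U,A,B$. Let $h_1$ be the initial history. For $t\ge2$, let $h_t$ be the stage-$t$ history in which the worker has held $A$ throughout and every reference has been $B$. The threshold at $h_t$ is $T_1=\frac12$ for $t=1$, and $T_t=T$ otherwise.

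Let $X_t(x)$ be the expected advantage of choosing $B$ over $A$ at $h_t$ when $\Pr(\theta=B)=x$, all later references are $A$, and the worker never changes her label afterwards. This function is affine in $x$. Call its slope $\kappa_t$.

At a constant belief $x\ge1-L$, never changing is the optimal continuation. This applies to $x=T_t\pm\xi$, so $X_t(T_t+\xi)\ge1$ and $X_t(T_t-\xi)\le-1$. Thus
$$\kappa_t\ge1/\xi,\qquad\quad|X_t(T_t\pm\xi)|\le2\xi\kappa_t.\tag{9}$$

For $t<k$, define $Z(x)$ in the same way as $X_t(x)$, except that $r_{t+1}=B$. Let $D(x)$ be the corresponding advantage under optimal continuation, when the belief equals $x$ from stage $t+1$ on. Then
$$D=Z\ \text{ on }[1-L,\,L],\qquad\quad D=Z-X_{t+1}\ \text{ on }[U,1],$$
because in the second case a worker holding $A$ copies at $h_{t+1}$.

Fix $x$ in one of these two intervals, and take a worker with belief $m=T_t\pm\xi$ at $h_t$. With probability $\eta$, her next reference is $B$ and her belief becomes $x$. Otherwise the reference is $A$ and her belief becomes $(m-\eta x)/(1-\eta)$, which lies in $[1-L,1]$ by the choice of $\eta$. All later references are $A$. This worker needs no private signals.

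Her advantage from choosing $B$ is $X_t(m)+\eta\,(D(x)-X_t(x))$. It must be positive for $m=T_t+\xi$ and negative for $m=T_t-\xi$. By (9),
$$|D(x)-X_t(x)|\le2\xi\kappa_t/\eta .$$

The function $D-X_t$ is affine on each of the two intervals, whose lengths are at least $4\eta$ and $2\eta$. Its two slopes are thus at most $\xi\kappa_t/\eta^2$ and $2\xi\kappa_t/\eta^2$ in absolute value. They differ by $\kappa_{t+1}$, so $\kappa_{t+1}\le3\xi\kappa_t/\eta^2$. The theorem follows from $\kappa_1\le2\mu$ and $\kappa_k\ge1/\xi$. ∎

### B.10. The examples in Section 4.2

Write $\mathbf 1_i$ for the bet that pays $1$ on label $i$ and $0$ on the others. If two cells with the same $(j-1)$-record share part of a facet, then (1) forces the difference of their $j$th bets to have expectation zero on its hyperplane.

*Example 1.* In pass 1, give the bet $\mathbf 1_i$ to an answer naming label $i$. The $1$-record then contains the previously named label $i'$. In pass 2, give $\mathbf 1_{i'}-\frac14$ to "yes" and $0$ to all other answers. This schedule is complete. The cells depend on earlier answers, so the last paragraph of Section B.4 rules out depth $1$.

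*Example 2.* Put $b_i=\mathbf 1_i-1/n$. For $i<l$, cells $i$ and $l$ meet along the hyperplane $p(i)=1/n$. Suppose that answers $j,\dots,n$ have the same record, and let $y$ be the next pass. For $j<i<l$, the difference $y(i)-y(l)$ is a multiple of $b_i$. It also equals $(y(j)-y(l))-(y(j)-y(i))$, which is a multiple of $b_j$. So it is zero, and answers $j+1,\dots,n$ still share a record. At least $n-1$ passes are therefore needed. They suffice: in pass $j$, give $b_j$ to answer $j$ and $0$ to the other answers.

*Example 3.* Put $b_i=\mathbf 1_i-0.4$, and call the unsure answer $0$. Cell $i$ meets cell $0$ along $p(i)=0.4$, so a first pass has $y(i)-y(0)=c_ib_i$ for some scalar $c_i$. Cells $i$ and $i+1$ meet along $p(i+1)=0.4$, so $c_{i+1}b_{i+1}-c_ib_i$ is a multiple of $b_{i+1}$. Hence every $c_i$ is zero. The first pass separates nothing, and by induction neither does any later pass. ∎
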